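# When Can Two-Layer Causal Transformers Find the Rarest Token?

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer transformer needs size linear in the vocabulary size $m$ to compute the count of the most frequent token. Does the vocabulary remain an obstacle with a second layer? We show that it does if we ask for the *least* frequent token. We study the worst-case size of finite-precision causal transformers with arbitrary weights and MLPs, where size is heads × head dimension × precision. For context lengths $m\log m\le n\le \mathrm{poly}(m)$, two layers need size $\tilde\Theta(\sqrt m)$ to name a least frequent token. For $m\le n\le m^{4/3}$, two layers need size $\tilde\Theta(n/m)$ to report its count, while three layers do so in size $O(\log n)$. In particular, at $n=\lceil m\log m\rceil$ two layers of polylogarithmic size can say how rare the rarest tokens are and how many there are, but cannot always name one.

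## 1 Introduction

Counting is a useful test of what attention can compute. Yehudai et al. (2024) showed that its difficulty depends on the vocabulary. A one-layer transformer that computes the count of the Most Frequent Element (MFE) must have size $\Omega(\min\{m,n\})$, where $m$ is the vocabulary size and $n$ is the context length. They conjectured that the obstruction persists with two layers. A later revision of their paper asks for communication lower bounds on deeper models that do not assume bounded Lipschitz constants.

For MFE with floating-point attention and unrestricted weights, there is no such extension. One layer counts and the next takes a maximum (Section 4.1). Here we change a single word of the task:

> *The letters are a, b, c, d. Which appears least often in the sequence b d a c a d b a?*

Without a causal mask, this change makes no difference. With a mask it matters. A position holding a large running count is permanent evidence that its token is frequent. A small running count may be overturned by tokens that the position never sees.

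We determine the cost of this asymmetry for two layers. We consider naming a Least Frequent Token (LFT) and reporting the Least Frequent Count (LFC). The table gives the worst-case size in the model of Section 3, for $m\log m\le n\le\mathrm{poly}(m)$. The two bold entries are our main results, and tildes hide logarithmic factors.

| Task | One layer | Two layers | Three layers |
|---|---|---|---|
| MFE | $\tilde\Theta(m)$ | $O(\log n)$ | $O(\log n)$ |
| LFC | $\tilde\Theta(m)$ | $\boldsymbol{\tilde\Theta(n/m)}$ if $n\le m^{4/3}$ | $O(\log n)$ |
| LFT | $\tilde\Theta(m)$ | $\boldsymbol{\tilde\Theta(\sqrt m)}$ | open |

Thus a threshold in the vocabulary size survives the second layer, with no assumption on the weights, but it moves from $m$ to $\sqrt m$. The results also reverse the comparison that motivated Yehudai et al., who introduced counting as a harder relative of finding a needle in a haystack. For rare tokens, finding can be exponentially harder than counting.

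## 2 Related Work

Communication complexity gives lower bounds for one-layer transformers (Sanford et al., 2023), including the MFE bound above. The underlying two-party simulation fails for two layers (Bhattamishra et al., 2024). For deeper models, the revision of Yehudai et al. (2024) bounds the Lipschitz constant. Other work on counting concerns parameter norms (Shaffy et al., 2026), small trained models (Behrens et al., 2024), and expressible languages (Sälzer et al., 2025).

The closest multi-layer result is by Chen et al. (2024). They prove that $L$-layer causal transformers need size greater than $n^{2^{-4L}}$ for a sequential function composition task, which is $n^{1/256}$ at $L=2$. We obtain $n^{1/2-o(1)}$ for a task that depends only on the histogram, together with a matching construction. We use a central idea of theirs: if many suffixes give the last token the same first-layer state, the prefix must give them all the same second-layer reply.

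Finding a missing item is a well-studied streaming problem (Stoeckl, 2023). Repeatedly querying a sketch while deleting the items it returns is an idea of Kapralov et al. (2017). Our guessing lemma is related to the direct product theorem for disjointness (Klauck, 2010) and to the hardness of multiparty disjointness under product distributions (Dershowitz et al., 2021). We prove the version we need directly.

## 3 Problem Setup

The input is $x_1,\dots,x_n\in[m]$, preceded by a fixed start symbol at position $0$. We assume $n\ge m\ge4$, and logarithms are in base 2. Let $c_a$ be the number of occurrences of token $a$, and let $c_{\min}=\min_{a\in[m]}c_a$. The answer is read at position $n$ and must be correct on every input:

- For LFT, it is any token $a$ with $c_a=c_{\min}$.
- For LFC, it is $c_{\min}$.

We use the following notation for the model:

- $h$: the number of heads per layer.
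- $d$: the dimension of each head, so the embedding dimension is $hd$.
- $p$: the number of bits per register.
- $s=hdp$: the *size*, which is the quantity bounded by Yehudai et al. (2024) and Chen et al. (2024).

Attention is causal softmax attention. The state of a position after a layer is an arbitrary function (the MLP) of its previous state and its attention output. Weights and positional embeddings may depend on $m$ and $n$.

Each head accumulates its softmax numerator and denominator from left to right in $p$-bit registers. Our lower bounds use only the following consequence.

**Register property.** At each position and layer, the attention output is determined by a register of $w=h(d+1)p\le2s$ bits that scans the positions up to the querying one. Each update depends only on the register, the querying position and its state, and the scanned position and its state.

This holds under the exact-arithmetic convention of Yehudai et al., and under any deterministic rounding rule. Our constructions use floating-point numbers with $O(\log n)$ bits of mantissa and exponent.

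### 3.1 Two Kinds of Heads

Suppose that scores and values are integers of magnitude $\mathrm{poly}(n)$. Multiply the scores by a sufficiently large integer of order $\log n$. With $p=O(\log n)$, the output is within $(n+1)^{-3}$ of the average value over the positions of highest score. This average is a fraction with denominator at most $n+1$, so the MLP can recover it exactly. We get two standard operations with $d=O(1)$.

**Sum.** Given a query $\kappa$, return the number of eligible positions with key $\kappa_j=\kappa$, and the sum of their values. Give position $j\geq1$ the score $-(\kappa-\kappa_j)^2$, less $1$ if it is ineligible. Give the start symbol score $0$. The weight on the start symbol is then $1/(1+\text{count})$, which determines the count and hence the sum. This is the counting head of Weiss et al. (2021), a variant of CountAttend.

**Max.** Return the largest key, by using the key as both score and value. A pair of integers can be packed into one key in lexicographic order.

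In our first layers, all queries, keys and values are sums of a token term and a position term. Additive positional embeddings therefore suffice.

## 4 Analyzing Least Frequent Token (LFT)

We first place LFT next to the cases that are already understood. We then give a two-layer solution and show that it is nearly optimal.

### 4.1 The Role of the Mask

Define the *level* of position $i$ to be its running count,
$$\lambda_i=|\{j\le i: x_j=x_i\}|.$$
One Sum head computes all levels. A Max head on $(\lambda_i,x_i)$ then returns a most frequent token and its count, so MFE has a two-layer solution of size $O(\log n)$. Yehudai et al. already sketch this count-then-maximize scheme.

Without a mask, LFT and LFC are just as easy. Position $a\le m$ computes $c_a$, and a Max head is applied to $(n-c_a,a)$.

With one layer and $n\ge2m$, both tasks need $s=\Omega(m)$. Let the first $m$ positions list a set $S\subseteq[m-1]$ of size $\lfloor(m-1)/2\rfloor$. Use token $m$ for padding and as the last token. Suppose that $S\ne S'$ leave the same value in the last token's register, and pick $a\in S'\setminus S$ and $a'\in S\setminus S'$. Continuing with all tokens except $a$ forces an error on LFC. Continuing with all tokens except $a$ and $a'$ forces an error on LFT. Hence $w=\Omega(m)$. Computing the histogram gives an upper bound of $O(m\log n)$.

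### 4.2 A "Sorted Rows" Solution

**Theorem 4.1.** *A two-layer causal transformer with $h=O(\sqrt m\log m)$, $d=O(1)$ and $p=O(\log n)$ solves both LFT and LFC.*

The last $\sqrt m$ positions share a slightly outdated histogram, and the last position corrects it.

*Proof.* Let $g=\lceil\sqrt m\rceil$, and split the vocabulary into at most $g$ rows of at most $g$ tokens. Call the last $g$ positions the suffix and the rest the prefix. Assign each row to its own suffix position.

In the first layer, that position uses $g$ Sum heads to obtain the prefix counts of the tokens in its row. Its MLP sorts the pairs (count, token) in increasing order. With another $g$ heads, position $n$ reads the suffix tokens. It thus knows the number $e_i$ of suffix positions that hold a token of row $i$.

In the second layer, position $n$ reads the first $e_i+1$ entries of each sorted row $i$, or the whole row if it is shorter. Since $\sum_i(e_i+1)\le2g$, at most $2g/j$ rows need their $j$-th entry read. We therefore provide $\lfloor2g/j\rfloor$ Sum heads whose key is the position and whose value is the $j$-th entry. Summing over $j\le g$ gives $O(g\log g)$ heads.

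Position $n$ now knows the final count of every token it has read. Suppose that a token $a$ of row $i$ was not read. Among the $e_i+1$ tokens read from that row, one does not occur in the suffix, and its final count is at most $c_a$. So the tokens read include a least frequent one. $\square$

### 4.3 Two-Layer Models Must Have Size $\tilde\Omega(\sqrt m)$

**Theorem 4.2.** *Let $n\ge m\log m$. Every two-layer causal transformer with the register property that solves LFT has*
$$s=\Omega\!\left(\frac{\sqrt m}{\log m}\right).$$

The proof is in Appendix A. Its outline is as follows. The prefix consists of about $\log m$ random blocks, and $t=\Theta(w)$ tokens are rare because every block omits them. We run the transformer to obtain one rare token, insert that token into the suffix, and run it again. After $t$ runs we have found them all.

A shattering argument lets us choose these suffixes so that the last token always has the same first-layer state. The prefix then contributes a single $w$-bit second-layer reply to all $t$ runs, and we can afford to guess it. Everything else can be simulated with $\tilde O(w^2)$ questions about individual blocks. But locating the omitted tokens with the resulting success probability takes $\tilde\Omega(m)$ such questions.

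Every token occurs in the inputs used in this proof. The bound therefore also holds if the minimum is taken only over tokens that appear.

## 5 Analyzing Least Frequent Count (LFC)

LFC is the exact mirror of MFE. Up to $n=m^{4/3}$, its two-layer cost is governed by the average count $n/m$.

### 5.1 A "Levels" Solution

**Theorem 5.1.** *A two-layer causal transformer of size $O((n/m)\log n)$ computes $c_{\min}$ and the number of tokens attaining it. If exactly one token attains it, the transformer also names that token.*

*Proof.* The positions of level $v$ hold each token with $c_a\ge v$ exactly once. Let $N_v$ be the number of these positions and $S_v$ the sum of their tokens. The first layer computes the levels. The second computes $N_v$ and $S_v$ for $v=1,\dots,\lfloor n/m\rfloor+1$.

The least $v$ with $N_v<m$ is $c_{\min}+1$, which lies in this range. For that $v$, there are $m-N_v$ least frequent tokens, and their sum is $m(m+1)/2-S_v$. $\square$

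At $n=\lceil m\log m\rceil$ this transformer has size $O(\log^2m)$. Together with Theorem 4.2, this separates counting from finding.

### 5.2 The Levels Solution Is Nearly Optimal for $n\le m^{4/3}$

**Theorem 5.2.** *Suppose that a two-layer causal transformer with the register property solves LFC, or solves LFT, on all inputs with a unique least frequent token. Then*
$$s=\Omega\!\left(\min\left\{\frac{n}{m\log m},\ \Big(\frac{m}{\log^2m}\Big)^{1/3}\right\}\right).$$

Thus the difficulty does not come only from ties. The proof, also in Appendix A, gives the rare tokens distinct counts. Removing one from contention now takes $\Theta(w)$ copies of it, which changes the square root to a cube root.

### 5.3 A Third Layer Removes the Obstruction for LFC

**Theorem 5.3.** *A three-layer causal transformer of size $O(\log n)$ solves LFC, and names the least frequent token whenever it is unique.*

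*Proof.* The first layer computes the levels. In the second, each position $i$ obtains the number $A_i$ of positions $j\le i$ with $\lambda_j=\lambda_i$, and the sum $T_i$ of their tokens. Along the positions of level $v$, the number $A_i$ runs through $1,\dots,N_v$. Hence exactly $c_{\min}$ positions have $A_i=m$, and the third layer counts them.

Suppose that $a$ is the unique least frequent token. Level $c_{\min}+1$ contains a position with $A_i=m-1$. At any such position of level greater than $c_{\min}$, the omitted token $m(m+1)/2-T_i$ equals $a$. A Max head in the third layer selects one, using the key $(\lambda_i,\ m(m+1)/2-T_i)$ where $A_i=m-1$ and the key $0$ elsewhere. $\square$

At $n=\lceil m^{4/3}\rceil$, three layers are therefore necessary and sufficient for LFC at polylogarithmic size.

## 6 Conclusion

A second causal layer eliminates the vocabulary bottleneck for frequent tokens, but for naming rare tokens it only reduces it to a square root. The constructions show why the one-layer argument cannot simply be repeated: the last positions of the input act as a shared memory. The lower bounds show how much that memory is worth.

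## 7 Limitations

Our bounds concern worst-case correctness in one forward pass, with no extra tokens appended. They do not cover infinite precision and say nothing about training. The constants in the lower bounds are very small, so the results are asymptotic, and we report no experiments.

The size measure does not charge for MLPs or positional embeddings. This strengthens the lower bounds, but the constructions should not be read as parameter counts.

For $m^{4/3}<n\le\mathrm{poly}(m)$, we only place the two-layer cost of LFC between $m^{1/3}$ and $\min\{n/m,\sqrt m\}$, up to logarithms. We also do not know whether a constant number of layers solves LFT at polylogarithmic size when ties are allowed.

## A Proofs of Theorems 4.2 and 5.2

We need two lemmas. A family $F\subseteq\{0,1\}^N$ *shatters* $I\subseteq[N]$ if its restrictions to $I$ include all of $\{0,1\}^I$.

**Lemma A.1.** *If $F_1,\dots,F_k\subseteq\{0,1\}^N$ each have density at least $2^{-w}$, and $N\ge13kw$, then some set of at least $N/3$ coordinates is shattered by all of them.*

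*Proof.* A family $F$ shatters at least $|F|$ sets (Pajor, 1985), and the shattered sets form a downward-closed family. The density of an intersection of downward-closed families is at least the product of their densities (Kleitman, 1966). So the commonly shattered sets have density at least $2^{-kw}$. By Hoeffding's inequality, the sets of size below $N/3$ have density at most $e^{-N/18}<2^{-kw}$. $\square$

**The guessing game.** Fix $q=2^{16}$. A universe $W$ consists of $t$ groups $V_j$, and each group consists of $q$ classes $V_{j\ell}$ of size $2^k$. Let $X_1,\dots,X_k$ be independent uniform subsets of $W$, and let $Z=\bigcap_iX_i$. A *transversal* is a set $z$ with exactly one element $z_j$ in each group.

A *guesser* is a deterministic procedure with $t$ rounds. In each round it names a class $V_{j\ell}$ in a group it has not named before, and is then given an element of that class. At any time it may ask a yes/no question about a single $X_i$. It asks at most $Q$ questions in any run.

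Given $X=(X_1,\dots,X_k)$ and a transversal $z$, answer the questions according to $X$. After a guess $V_{j\ell}$, give the guesser $z_j$ if $z_j\in V_{j\ell}$, and stop otherwise. If all $t$ rounds are completed, we say that $z$ is *accepted* on $X$. The guesser *wins* if $Z$ is a transversal and is accepted on $X$.

**Lemma A.2.** *Let $\theta=qk/2^{k+1}$. If $\theta\le1/16$ and $Q\theta\le t$, then*
$$\Pr[\text{win}\mid Z\text{ is a transversal}]<32^{-t}.$$

We prove this in Appendix B. Both theorems follow from the next proposition.

**Proposition A.3.** *Consider a two-layer causal transformer with $w$-bit registers, in one of two cases:*

1. *It solves LFT, and $r=1$.*
2. *It solves LFC or LFT on inputs with a unique least frequent token, and $r=15qw$.*

*Then $n<rm\log m$ or $m<360\,q^2rw^2\log^2m$.*

Since $w\le2s$, case 1 gives Theorem 4.2 and case 2 gives Theorem 5.2.

*Proof.* Suppose that both inequalities fail. Put $t=5w$ and $b=15w$. Let $k$ be the largest integer with $2^k\le m/(60qw)$. Then
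$$2^k>\frac m{120qw}\ge3qrwk^2,\qquad bq2^k\le\frac m4,\qquad k+3\le\log m,\qquad 13kw\le m-1.\tag{1}$$
Also $2^k\ge3q$, so $k\ge3$.

Write $\#$ for token $m$. Our inputs have a prefix of $k$ variable blocks followed by one fixed block. The suffix consists of $b$ slots of length $r$ and a final $\#$.

**Step 1: make the prefix invisible to the last token's first layer.** A variable block is described by $\xi\in\{0,1\}^{m-1}$. For each $a\in[m-1]$ in turn, it contains $r$ copies of $a$ if $\xi_a=1$, and $r$ copies of $\#$ otherwise.

Follow the first-layer register of position $n$, whose query is fixed. Once its value on entering block $i$ is fixed, its value on leaving is a function of $\xi$. Fix the most common such value, and let $F_i$ be its preimage, which has density at least $2^{-w}$. Do this for $i=1,\dots,k$.

By Lemma A.1, all the $F_i$ shatter a common set $U\subseteq[m-1]$ of size at least $(m-1)/3\ge m/4$. For each $X\subseteq U$, choose a block $B_i(X)$ from $F_i$ in which the absent tokens of $U$ are exactly $X$.

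By (1), we can choose disjoint classes $V_{j\ell}\subseteq U$ of size $2^k$, for $j\in[b]$ and $\ell\in[q]$. Put $V_j=\bigcup_\ell V_{j\ell}$. The fixed block contains $o_{j\ell}$ copies of each token in $V_{j\ell}$, where
$$o_{j\ell}=1\ \text{ in case 1},\qquad o_{j\ell}=(j-1)q+\ell\ \text{ in case 2}.$$
In both cases $1\le o_{j\ell}\le r$. The fixed block also contains $r+1$ copies of every other token, including $\#$.

The total input length so far is at most $(k+3)rm\le n$. Pad the fixed block with $\#$ to make it exactly $n$. For every choice of blocks $B_1(X_1),\dots,B_k(X_k)$, the last token's first-layer register now has the same value at the end of the prefix.

**Step 2: find suffixes that give the last token a common state.** Let $y\in\prod_{j\in[b]}V_j$ and $u\in\{0,1\}^b$. Fill slot $j$ with $y_j$ if $u_j=1$, and with $\#$ otherwise. By Step 1, the final first-layer register of position $n$ is a function $\sigma(y,u)$.

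For each $y$, some value of $\sigma(y,\cdot)$ has a preimage of density at least $2^{-w}$. By Lemma A.1 with one family, this preimage shatters a set of $b/3=t$ slots. There are at most $2^{b+w}=2^{16w}$ possible pairs of a set and a value. So one pair $(I,\sigma^*)$ works for at least a $2^{-16w}$ fraction of all $y$.

By averaging, fix the tokens $y_j$ for $j\notin I$ while retaining this fraction. We obtain a family $\mathcal Z\subseteq\prod_{j\in I}V_j$ of density at least $2^{-16w}$ with the following property.

> $(*)$ Let $z\in\mathcal Z$ and $K\subseteq I$. Fill each slot $j\in K$ with $z_j$, and each slot in $I\setminus K$ with $\#$. Then each slot $j\notin I$ can be filled with $y_j$ or $\#$ so that the final register equals $\sigma^*$.

Such a suffix contains $z_j$ only for $j\in K$. It can therefore be found by exhaustive search from $(z_j)_{j\in K}$ alone.

**Step 3: fix the second-layer reply.** Draw $X_1,\dots,X_k$ as in the guessing game on $W=\bigcup_{j\in I}V_j$, and use the blocks $B_i(X_i)$.

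The value $\sigma^*$ determines the last token's first-layer state. By causality, the states of prefix positions do not depend on the suffix. Hence, for all suffixes with register value $\sigma^*$, the last token's *second-layer* register at the end of the prefix is the same $w$-bit string $\alpha(X)$.

Conditioned on being a transversal, $Z$ is a uniform transversal. So for some string $\alpha^*$,
$$\Pr[Z\in\mathcal Z\text{ and }\alpha(X)=\alpha^*\mid Z\text{ is a transversal}]\ge2^{-17w}>32^{-t}.\tag{2}$$

**Step 4: build a guesser.** Let $K\subsetneq I$ be the groups whose elements have been revealed. The guesser proceeds as follows.

1. It finds a suffix as in $(*)$.
2. For each slot position and the token it holds, it obtains that position's first-layer register at the end of the prefix. Given the value entering block $i$, the value leaving it depends only on $X_i$. This takes $kw$ questions per pair (position, token), and the result is stored for later rounds.
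3. It continues these registers through the suffix, which it knows. This gives the first-layer states of all slot positions. The state of position $n$ is given by $\sigma^*$.
4. It continues the last token's second-layer register from $\alpha^*$ through the suffix, and computes the output.

On the event in (2), this is the true output of the transformer. We now determine what it must be.

Every token in a class but outside $Z$ occurs $r$ times in some variable block, and at least once in the fixed block. Every $z_j$ with $j\in K$ occurs $r$ times in its slot, and at least once in the fixed block. Tokens outside the classes occur at least $r+1$ times. So the tokens with count at most $r$ are exactly the $z_j$ with $j\in I\setminus K$. If such a token lies in $V_{j\ell}$, its count is $o_{j\ell}$.

In case 2 these counts are distinct, so the least frequent token is unique, and its count determines $(j,\ell)$. In both cases the output therefore identifies a class $V_{j\ell}$ with $j\in I\setminus K$ and $z_j\in V_{j\ell}$. The guesser names this class. If the search fails or the output identifies no class in an unused group, it makes an arbitrary legal guess. It thus wins on the event in (2).

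During any run, each slot position holds at most two different tokens. The number of questions is therefore at most $Q=2rb\cdot kw=6rtkw$. By (1), $\theta\le1/(6rwk)$, so $Q\theta\le t$ and $\theta\le1/16$. Now (2) contradicts Lemma A.2. $\square$

## B Proof of the Guessing Lemma

Put $\rho=2^{-k}$, so that $\theta=qk\rho/2$. We first bound how well a product set can favor an empty intersection.

**Lemma B.1.** *Suppose $\theta<1$. Let $X_1,\dots,X_k$ be independent uniform subsets of an $N$-element set, and let $R$ be an event of the form $\{X_1\in R_1,\dots,X_k\in R_k\}$. Then*
$$\Pr\Big[R\text{ and }\bigcap_iX_i=\emptyset\Big]\le e^{-(1-1/q)\rho N}\Pr[R]^{1-\theta}.$$

*Proof.* Let $\gamma=e^{-(1-1/q)\rho}$ and $P=1/(1-\theta)$, and write $\|f\|=(\mathbb Ef^P)^{1/P}$. We show that for nonnegative functions $f_i$,
$$\mathbb E\Big[\mathbf 1\Big\{\bigcap_iX_i=\emptyset\Big\}\prod_if_i(X_i)\Big]\le\gamma^N\prod_i\|f_i\|.\tag{3}$$
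The lemma is the case of indicator functions.

Let $N=1$. We may assume that no $f_i$ vanishes identically, and normalize $\mathbb Ef_i=1$. Then $f_i$ equals $1+\delta_i$ when the element is present and $1-\delta_i$ otherwise, with $|\delta_i|\le1$. The left side of (3) is
$$1-\rho\prod_i(1+\delta_i)\ \le\ \exp\Big(-\rho+\rho\sum_i|\delta_i|\Big)\ \le\ \gamma\exp\Big(\frac\theta2\sum_i\delta_i^2\Big).$$
The first step uses $\prod_i(1+\delta_i)\ge1-\sum_i|\delta_i|$. The second uses $|\delta|\le\frac1{qk}+\frac{qk}4\delta^2$.

On the other hand, Jensen's inequality under the density $f_i$ gives $\ln\mathbb Ef_i^P\ge(P-1)\,\mathbb E[f_i\ln f_i]$. By Pinsker's inequality,
$$\ln\|f_i\|\ge\theta\,\mathbb E[f_i\ln f_i]\ge\theta\delta_i^2/2.$$
This proves (3) for $N=1$.

For larger $N$, condition on the first $N-1$ coordinates and apply this case to the last one. This yields a factor $\gamma$ and replaces each $f_i$ by its norm $g_i$ over that coordinate. Since $\|g_i\|=\|f_i\|$, induction completes the proof. $\square$

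*Proof of Lemma A.2.* Let $N=|W|$, so that $\rho N=qt$. There are $(q/\rho)^t$ transversals. The assumption $\theta\le1/16$ implies $\rho q\le1$. Using $\ln(1-\rho)\ge-\rho-\rho^2$,
$$\Pr[Z\text{ is a transversal}]=q^t(1-\rho)^{N-t}\ge q^te^{-qt-t}.\tag{4}$$

Fix a transversal $z$, and condition on $z\subseteq Z$, an event of probability $\rho^t$. The sets $X_i\setminus z$ remain independent and uniform on $W\setminus z$. Let $\pi_z$ be the conditional probability that $z$ is accepted.

With $z$ fixed, the guesser is a decision tree of depth at most $Q$, each of whose questions concerns one $X_i$. Acceptance is therefore a disjoint union of at most $2^Q$ product events $R$. By Hölder's inequality, their conditional probabilities satisfy
$$\sum_R\Pr[R\mid z\subseteq Z]^{1-\theta}\le2^{Q\theta}\pi_z^{1-\theta}\le2^t\pi_z^{1-\theta}.$$
Apply Lemma B.1 on $W\setminus z$ to each $R$. Since $(1-1/q)\rho(N-t)\ge qt-2t$, summing over $z$ gives
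$$\Pr[\text{win}]\le e^{-qt+2t}\,2^t\sum_z\rho^t\pi_z^{1-\theta}\le e^{-qt+2t}\,2^t\,q^{t\theta}\Big(\sum_z\rho^t\pi_z\Big)^{1-\theta}.\tag{5}$$
The last step is Hölder's inequality with $\sum_z\rho^t=q^t$.

The sum $\sum_z\rho^t\pi_z$ is the expected number of accepted transversals contained in $Z$. To bound it, let $M_j=\max_\ell|Z\cap V_{j\ell}|$. For fixed $X$, the elements revealed so far determine the next guess $V_{j\ell}$. This leaves at most $M_j$ choices for $z_j$. By induction on the number of unused groups, at most $\prod_jM_j$ transversals inside $Z$ are accepted.

The $M_j$ are independent, and each $|Z\cap V_{j\ell}|$ is binomial with $2^k$ trials and success probability $\rho$. Hence
$$2^{\mathbb EM_j}\le\mathbb E\,2^{M_j}\le q(1+\rho)^{2^k}\le eq,$$
so $\mathbb EM_j\le18$ and $\sum_z\rho^t\pi_z\le18^t$.

Finally, $q^\theta\le2$. Dividing (5) by (4) gives
$$\Pr[\text{win}\mid Z\text{ is a transversal}]\le\Big(\frac{72e^3}{q}\Big)^t<32^{-t}.\qquad\square$$
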